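\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of finite termination for adaptive refinement\\
in linear semi-infinite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang's adaptive refinement algorithm approximates a linear semi-infinite program from the inside by
linear programs, and trisects the subintervals whose constraints are active. We give a short primal
proof that it reaches an approximate KKT point in finitely many iterations. A strictly feasible point
eventually satisfies every active subinterval constraint, so the objective values converge to the
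optimal value. A point that fails the stopping test can be improved by a fixed amount, so the test is
eventually passed. The proof uses neither the multipliers of the subproblems nor a bound on the
iterates. The original statement tacitly takes the optimal value to be finite and omits the multipliers
of the sign constraints. We make both points explicit, and show by examples that this is necessary.
\end{abstract}

\section{Introduction}
Let $Y$ be a compact interval, let $a_0,\dots,a_n:Y\to\R$ be continuous, and put
$a=(a_1,\dots,a_n)^{\top}$. We consider the linear semi-infinite program
\begin{equation}\tag{LSIP}\label{LSIP}
  \min_{x\in\R^n_+}\ c^{\top}x\quad\textrm{s.t.}\quad
  g(x,y):=a(y)^{\top}x+a_0(y)\ge 0\quad\forall y\in Y,
\end{equation}
with feasible set $F$ and optimal value $v=\inf_{x\in F}c^{\top}x$. For the theory and applications of
such problems, see \cite{GL}.

Methods that impose the constraint at finitely many points of $Y$, such as that of Blankenship and Falk
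\cite{BF}, generally produce infeasible iterates. Feasibility can be secured by bounding the constraint
on whole subintervals. This has been done with interval arithmetic \cite{BGB}, with adaptive
convexification \cite{FS,SS} and with concavification \cite{WY}. The last three papers prove finite
termination at approximately stationary points of nonlinear problems. Adaptive inner approximation by
linear programs is also used in copositive programming \cite{BD}.

Wang \cite{W} designed a method of this kind for \eqref{LSIP}. The main result, \cite[Theorem 3.9]{W},
states that under the Slater condition, for twice continuously differentiable coefficients, the method
reaches an $(\epsilon,\delta)$ optimal solution in finitely many iterations. The proof there, which is
the only one we know, takes the KKT system of each linear subproblem and expands its coefficients about
the endpoints of the active subintervals. It then shows that the lengths of these subintervals tend to
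zero. The errors in the KKT system, however, are these lengths multiplied by the multipliers and by the
iterate. No bound for either factor is given in \cite{W}, and the iterates can in fact tend to infinity.

In this paper we avoid these error terms. Instead of estimating the constraints at the moving iterate,
we estimate them at one fixed strictly feasible point and compare objective values. Two short lemmas
then give the theorem. The first of them also yields the convergence results
\cite[Theorems 3.4 and 3.7]{W}, which are proved separately there, and removes their assumption of a
bounded level set.

Read literally, \cite[Theorem 3.9]{W} is false, and two corrections are needed (Section~\ref{sec:ex}).
The value $v$ must be finite, and the stopping test must allow the usual multipliers for the active
constraints $x_i\ge0$. We add no other hypothesis. We also prove termination with the test exactly as
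printed in \cite{W} whenever the sign constraints do not affect the finite value $v$. This includes
every problem for which the KKT system stated in \cite{W} has a solution.

The ingredients are classical, and our contribution is their combination. The shrinking of the active
subintervals is taken from \cite{W}; see also \cite{FS,WY}. Comparison with strictly feasible points is
used in \cite[Theorem 3.4]{W}, where all subintervals shrink, and in \cite[Proposition 2.4]{SP}.
Discarding inactive constraints is a standard step in the analysis of exchange methods; see \cite{BF}
and \cite[Lemma 3.3]{SP}. Using nearly active constraints to obtain a step of fixed length goes back to
Zoutendijk \cite{Z}.

Section~\ref{sec:res} recalls the linear subproblems, and Section~\ref{sec:conv} contains the proof.
Section~\ref{sec:ex} examines the hypotheses on three examples, and Section~\ref{sec:end} concludes.

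\section{Restriction of the semi-infinite constraint}\label{sec:res}
The constructions in this section are those of \cite{W}. A \emph{subdivision} $T$ cuts $Y$ into
finitely many closed intervals, called \emph{cells}. We write $|J|$ for the length of a cell $J$ and
$|T|$ for the largest such length.

\subsection{Lower bounds for the coefficient functions}
Each cell $J$ is assigned numbers $\ell_0(J),\dots,\ell_n(J)$ such that
\begin{equation}\label{bound}
  0\le a_i(y)-\ell_i(J)\le L|J|\qquad(y\in J,\ i=0,\dots,n),
\end{equation}
where $L$ does not depend on $J$. In the \emph{interval method}, $\ell_i(J)$ is the left endpoint of an
interval that contains $a_i(J)$ and has width $O(|J|^p)$ with $p\ge1$, so \eqref{bound} is immediate.

In the \emph{concavification method}, the $a_i$ are twice continuously differentiable. For $J=[s,t]$
one chooses $\alpha_{i,J}\ge\max\{0,\max_J a_i''\}$ and sets
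\[
  \bar a_{i,J}(y)=a_i(y)-\frac{\alpha_{i,J}}{2}\Bigl(y-\frac{s+t}{2}\Bigr)^2,\qquad
  \ell_i(J)=\min\{\bar a_{i,J}(s),\bar a_{i,J}(t)\}.
\]
When $J$ is trisected into equal parts, each part $J'$ receives a parameter
$\alpha_{i,J'}\le\alpha_{i,J}$. Any bound $\bar\alpha$ for the initial parameters is therefore a bound
for all of them.

\begin{lemma}\label{concave}
The concavification bounds satisfy \eqref{bound}. Moreover, $\ell_i(J')\ge\ell_i(J)$ for each third
$J'$ of $J$.
\end{lemma}
\begin{proof}
The function $\bar a_{i,J}$ is concave, so $\ell_i(J)\le\bar a_{i,J}\le a_i$ on $J$. Also
$a_i(y)-\ell_i(J)\le|J|\max_Y|a_i'|+\bar\alpha|J|^2/8$, which gives \eqref{bound}. An endpoint $y$ of
$J'$ is at distance at least $|J|/6=|J'|/2$ from the midpoint of $J$. Hence
$\bar a_{i,J'}(y)\ge\bar a_{i,J}(y)\ge\ell_i(J)$.
\end{proof}

\subsection{The inner approximation}
Put $g_J(x)=\sum_{i=1}^n\ell_i(J)x_i+\ell_0(J)$. The subproblem for a subdivision $T$ is the linear
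program
\[
  R(T):\qquad \min_{x\in\R^n_+}\ c^{\top}x\quad\textrm{s.t.}\quad
  g_J(x)\ge0\ \textrm{ for every cell $J$ of $T$}.
\]
By \eqref{bound}, $g_J(x)\le g(x,y)$ for $x\ge0$ and $y\in J$. Thus every feasible point of $R(T)$ lies
in $F$. In the other direction, \eqref{bound} gives
\begin{equation}\label{error}
  g_J(z)\ge g(z,y)-L|J|\,(1+\|z\|_1)\qquad(z\in\R^n,\ y\in J).
\end{equation}

\section{Convergence of the method}\label{sec:conv}
Throughout this section we assume \eqref{bound} and the \emph{Slater condition}: there is a point
$\bar x\in\R^n_+$ with $\sigma:=\min_{y\in Y}g(\bar x,y)>0$. For $I\subseteq\{1,\dots,n\}$, keeping only
the sign constraints in $I$ gives
\[
  F_I=\{x\in\R^n\mid g(x,y)\ge0\ \forall y\in Y,\ \ x_i\ge0\ \forall i\in I\},\qquad
  v_I=\inf_{x\in F_I}c^{\top}x\le v.
\]
We write $Z(x)=\{i\mid x_i=0\}$, and call a cell $J$ \emph{active} at $x$ if $g_J(x)=0$.

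\subsection{Convergence of the objective values}
\begin{lemma}\label{values}
Let $x^k$ solve $R(T_k)$, and let $h_k$ be the largest length of a cell of $T_k$ active at $x^k$ (zero
if there is none). If $h_k\to0$ and $Z(x^k)\subseteq I$ for all $k$, then $c^{\top}x^k\to v$ and
$v_I=v$.
\end{lemma}
\begin{proof}
Fix $u\in F_I$ and $\theta\in(0,1)$, and put $z=(1-\theta)u+\theta\bar x$. Then
$g(z,\cdot)\ge\theta\sigma$ on $Y$, and $z_i\ge0$ for $i\in I$. For large $k$ we have
$Lh_k(1+\|z\|_1)\le\theta\sigma$. By \eqref{error}, $z$ then satisfies every constraint of $R(T_k)$ that
is active at $x^k$. The finitely many other constraints are strict at $x^k$, so $x^k+t(z-x^k)$ is
feasible for $R(T_k)$ for small $t>0$. Since $x^k$ is optimal,
\begin{equation}\label{compare}
  c^{\top}x^k\le c^{\top}z\qquad\textrm{for all large }k.
\end{equation}
Let $k\to\infty$, then let $\theta\to0$, and take the infimum over $u$. This gives
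$\limsup_k c^{\top}x^k\le v_I$. On the other hand, $v_I\le v\le c^{\top}x^k$ because $x^k\in F$.
\end{proof}

\subsection{Approximate optimality}
For $x\in F$ and $\delta>0$, let $C_I(x,\delta)$ be the cone of all finite nonnegative combinations,
including $0$, of the vectors
\[
  a(y)\quad(y\in Y,\ g(x,y)\le\delta)\qquad\textrm{and}\qquad e_i\quad(i\in I),
\]
where $e_i$ is the $i$th unit vector. Let $\|\cdot\|$ be the Euclidean norm, and fix $M>0$ with
$\|a(y)\|\le M$ on $Y$.

\begin{definition}\label{test}
A point $x\in F$ is \emph{$(\epsilon,\delta)$ optimal} if $\|c-w\|\le\epsilon$ for some
$w\in C_{Z(x)}(x,\delta)$. It is so \emph{in the narrow sense} if $w$ can be taken in
$C_\emptyset(x,\delta)$.
\end{definition}

The narrow sense is \cite[Definition 3.8]{W}. The first notion differs from it only in allowing a
multiplier for $x_i\ge0$ when $x_i=0$.

\begin{lemma}\label{gap}
For every $x\in F$, $\delta>0$ and $I\subseteq\{1,\dots,n\}$,
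\[
  \dist\bigl(c,C_I(x,\delta)\bigr)\le\frac{M}{\delta}\,(c^{\top}x-v_I).
\]
\end{lemma}
\begin{proof}
Let $p$ be the point nearest to $c$ in the closure $K$ of the cone. We may assume that $r=\|p-c\|>0$.
The unit vector $d=(p-c)/r$ satisfies $d^{\top}(w-p)\ge0$ for all $w\in K$. Taking $w=0$ and $w=2p$
gives $d^{\top}p=0$. Hence $d^{\top}w\ge0$ on $K$, and $c^{\top}d=-r$.

Put $u=x+(\delta/M)d$. This step does not decrease $x_i$ for $i\in I$, nor $g(x,y)$ when
$g(x,y)\le\delta$. It decreases any other $g(x,y)$ by at most $\delta$. So $u\in F_I$, and
$v_I\le c^{\top}u=c^{\top}x-\delta r/M$.
\end{proof}

\subsection{Termination of the adaptive refinement algorithm}
\noindent\textbf{Algorithm 1} (Wang \cite{W}).
\begin{itemize}
  \item[\textbf{S1.}] Fix $\epsilon,\delta>0$ and a subdivision $T_0$ for which $R(T_0)$ is feasible.
  Put $k=0$.
  \item[\textbf{S2.}] Let $x^k$ be any solution of $R(T_k)$.
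  \item[\textbf{S3.}] Stop if $x^k$ is $(\epsilon,\delta)$ optimal. If it is not, form $T_{k+1}$ by
  trisecting every cell active at $x^k$.
  \item[\textbf{S4.}] Increase $k$ by one and return to S2.
\end{itemize}

These steps can be carried out when $v>-\infty$. By \eqref{error}, $\bar x$ is feasible for $R(T_0)$ if
$|T_0|$ is small. Feasibility persists under trisection by Lemma~\ref{concave}, and a feasible linear
program that is bounded below has a solution. For the interval method, feasibility persists if the
enclosures shrink with the cell, as natural interval extensions do. For other enclosures, feasibility
is presupposed by S2, as it is in \cite{W}.

\begin{theorem}[Finite termination]\label{main}
Let \eqref{LSIP} satisfy the Slater condition and have a finite value $v$. Let the $a_i$ be twice
continuously differentiable and use concavification, or more generally use any bounds satisfying
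\eqref{bound}. Then for all $\epsilon,\delta>0$:
\begin{itemize}
  \item[(a)] Algorithm 1 stops after finitely many iterations.
  \item[(b)] If $v_\emptyset=v$, it does so even when S3 requires optimality in the narrow sense.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that the algorithm never stops. For each $h>0$, repeated trisection of $T_0$ can produce only
finitely many cells longer than $h$. Each of them is active at most once, since it is then replaced by
its thirds. Thus $h_k\to0$.

Some set $I$ equals $Z(x^k)$ for infinitely many $k$. Along these $k$, Lemma~\ref{values} gives
$c^{\top}x^k\to v=v_I$. Lemma~\ref{gap} then gives $\dist(c,C_I(x^k,\delta))\to0$, so some $x^k$ passes
the test in S3, a contradiction. For (b), apply Lemma~\ref{gap} with $\emptyset$ in place of $I$.
\end{proof}

The remaining convergence statements of \cite{W} (Theorems 3.4 and 3.7 and Corollary 3.10) are contained
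in the following corollary, which is proved in the appendix.

\begin{corollary}\label{cor}\leavevmode
\begin{itemize}
  \item[(1)] Let $x^k$ solve $R(T_k)$, where either $|T_k|\to0$ or the $T_k$ come from Algorithm 1 run
  without stopping. Then $x^k\in F$, $c^{\top}x^k\to v$, and every accumulation point of $(x^k)$ solves
  \eqref{LSIP}. With concavification and trisection, $c^{\top}x^k$ is nonincreasing.
  \item[(2)] Let $x^k$ be $(\epsilon_k,\delta_k)$ optimal with $\epsilon_k,\delta_k\to0$, and let $x^*$
  be an accumulation point of $(x^k)$. Then $x^*$ solves \eqref{LSIP}. If the $x^k$ are optimal in the
  narrow sense, then also $v_\emptyset=v$.
\end{itemize}
\end{corollary}

\subsection{Remarks}
By Corollary~\ref{cor}(2), when the iterates are bounded, the condition $v_\emptyset=v$ in
Theorem~\ref{main}(b) is also necessary for termination at all tolerances. The condition holds in each
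of the following situations, which are those in which \cite{W} works.

First, suppose that some $x^*\in F$ satisfies the KKT system stated in \cite{W}, that is,
$c=\sum_y\lambda_y a(y)$ with $\lambda_y\ge0$ and $g(x^*,y)=0$. Then
$c^{\top}(u-x^*)=\sum_y\lambda_y g(u,y)\ge0$ for all $u\in F_\emptyset$. So $v_\emptyset=v$, and this
value is finite.

Second, the proof in \cite{W} starts from an identity $c=\sum_J\lambda_J\nabla g_J$, with
$\lambda_J\ge0$ and $J$ ranging over the cells active at $x^k$. Suppose that it holds for infinitely
many $k$ in a run that never stops. For these $k$ we have
$c^{\top}(z-x^k)=\sum_J\lambda_Jg_J(z)$, so \eqref{compare} needs no sign condition on $z$. The proof of
Lemma~\ref{values} then gives $v_\emptyset=v$.

Third, the experiments in \cite{W} write free variables as differences of nonnegative ones. When all
variables are split in this way, the sign constraints do not affect the value. Every nonempty level set
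of the split problem is unbounded, so it matters here that the theorem has no boundedness hypothesis.

\section{Examples}\label{sec:ex}
All three problems have polynomial coefficients and satisfy the Slater condition. In the first two the
coefficients are affine and we take $\alpha_{i,J}=0$, so that $\ell_i(J)=\min_Ja_i$.

\medskip\noindent\textbf{Problem 1} (sign multipliers are needed).
\[
  \min_{x\ge0}\ x\quad\textrm{s.t.}\quad x+1\ge0\quad\forall y\in[0,1].
\]
Every iterate is the exact solution $0$. For $\delta<1$ we have $C_\emptyset(0,\delta)=\{0\}$, while
$c=1$. So the test printed in \cite{W} is never passed when $\epsilon,\delta<1$.

\medskip\noindent\textbf{Problem 2} (a finite value is needed).
\[
  \min_{x\in\R^2_+}\ -x_1-x_2\quad\textrm{s.t.}\quad y(x_1-x_2)+1\ge0\quad\forall y\in[-1,1].
\]
Here $v=-\infty$, and the origin is a Slater point that is feasible for every $R(T)$. Adding the
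constraints of the first cell $[-1,t]$ and the last cell $[s,1]$ gives $(1-s)x_1+(1+t)x_2\le2$, so every
subproblem has a solution. All vectors in $C_I(x,\delta)$ have nonnegative coordinate sum, and hence lie
at distance at least $\sqrt2$ from $c=(-1,-1)^{\top}$. For $\epsilon<\sqrt2$ the algorithm runs forever
under either test.

\medskip\noindent\textbf{Problem 3} (the iterates can be unbounded).
\[
  \min_{x\in\R^2_+}\ x_1\quad\textrm{s.t.}\quad x_1+y^2x_2-2y\ge0\quad\forall y\in[0,1].
\]
The point $(3,0)$ is a Slater point. The constraint for $y$ near $0$ forces $x_1>0$, and $(1/s,s)$ is
feasible for every $s>0$. So $v=v_\emptyset=0$, and the value is not attained. By
Corollary~\ref{cor}(1), $\|x^k\|\to\infty$ if the algorithm is run without stopping. Both parts of
Theorem~\ref{main} still apply.

\section{Conclusion}\label{sec:end}
Finite termination of Wang's algorithm follows from a comparison of objective values. The active cells
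shrink, and inactive constraints do not affect optimality in a linear program, so the optimality gap
tends to zero. The gap in turn bounds the residual in the stopping test. The argument uses only the
Slater condition, a finite optimal value and the estimate \eqref{bound}, and it treats the interval and
concavification methods at once.

\section{Appendix}
\noindent\textbf{Proof of Corollary \ref{cor}}\medskip

(1) In both cases $h_k\to0$; for Algorithm 1 this is the first paragraph of the proof of
Theorem~\ref{main}. Lemma~\ref{values} with $I=\{1,\dots,n\}$ gives $c^{\top}x^k\to v$. The $x^k$ lie in
the closed set $F$, so their accumulation points are optimal. By Lemma~\ref{concave}, trisection can
only enlarge the feasible set of the subproblem, which gives the monotonicity.

(2) Fix $u\in F$ and $\theta\in(0,1)$, and put $z=(1-\theta)u+\theta\bar x$. Once
$\delta_k\le\theta\sigma$, every generator $w$ of $C_{Z(x^k)}(x^k,\delta_k)$ satisfies
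$w^{\top}(z-x^k)\ge0$. Indeed, this number is $g(z,y)-g(x^k,y)\ge\theta\sigma-\delta_k$ for $w=a(y)$,
and it is $z_i$ for $w=e_i$. Hence
\[
  c^{\top}(z-x^k)\ge-\epsilon_k\|z-x^k\|.
\]
Pass to the limit along a subsequence converging to $x^*\in F$, and then let $\theta\to0$. This gives
$c^{\top}x^*\le c^{\top}u$, so $x^*$ is optimal. In the narrow sense no generator $e_i$ occurs, so $u$
may be any point of $F_\emptyset$. Then $v=c^{\top}x^*\le v_\emptyset\le v$. \qed

\end{document}
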